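# POLYNOMIAL EXACT PENALTY PARAMETERS FOR GAUSSIAN-PERTURBED MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let all the constraint data of a mathematical program with linear complementarity and inequality constraints, apart from sign restrictions, be bounded by one and then perturbed by independent Gaussian noise of standard deviation $\sigma\le 1$. We prove that, outside an event of probability $\varepsilon$, the penalty of Mangasarian and Pang is exact whenever the perturbed program is feasible, with a parameter polynomial in the dimensions, $1/\sigma$ and $1/\varepsilon$. The objective is normalized, fixed in advance, and not perturbed. It may be concave, Lipschitz and bounded below on a relaxed feasible region that contains no lines. If that region is bounded, it may instead be any function with a Lipschitz gradient. The parameter can be exponential if the perturbation preserves zeros or if the objective is chosen afterwards.

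**Key words.** Complementarity constraints, exact penalty parameter, smoothed analysis, concave minimization

**AMS subject classifications.** 90C30, 90C31, 90C33

## 1. Introduction.

Exact penalization is a basic tool for mathematical programs with equilibrium constraints [11]. When the equilibrium constraints are affine (the MPAEC), it replaces a union of exponentially many polyhedra by a single polyhedron. The price is a penalty parameter that must be sufficiently large, and the reformulation is of little numerical use if that parameter is exponential in the dimension.

The problem studied here is

$$
\begin{array}{ll}
\text{minimize} & f(x,y)\\
\text{subject to} & (x,y)\in W\subseteq\Re^{n+m},\\
& 0\le y\perp w\equiv q+Nx+My\ge 0,
\end{array}\tag{1}
$$

where $W$ is defined by $m'\ge0$ inequalities $p+Px+Qy\ge0$ and by nonnegativity of some components of $x$. Let $V$ be the polyhedron obtained by dropping orthogonality, and let

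$$
\theta_\alpha\equiv f(x,y)+\alpha\sum_{i=1}^m\min(y_i,w_i).
$$

Mangasarian and Pang [12] showed that a feasible program (1) is solved by minimizing $\theta_\alpha$ on $V$ for large $\alpha$, provided that $V$ contains no lines and $f$ is concave and bounded below on $V$. Luo, Pang and Ralph [11] obtained exact penalties for general objectives on compact regions.

In the worst case the required $\alpha$ is exponential in $m$. We show that this behavior is unstable, in the sense of the smoothed analysis of Spielman and Teng [16]. After a small Gaussian perturbation of every entry of $(q,N,M,p,P,Q)$, a polynomial $\alpha$ suffices with high probability. This holds for a fixed Lipschitz objective under the hypotheses of [12], and for a fixed objective with a Lipschitz gradient when $V$ is bounded. No monotonicity or other property of $M$ is assumed.

The perturbation need not make all $2^m$ pieces of (1) well conditioned, so the proof examines only minimizers. It starts from the extreme point property used in [12]. An extreme point that violates complementarity has an active constraint that is not being penalized. By monotonicity, the multiplier of this constraint is rarely large, whatever the value of $\alpha$. On the other hand, adding a multiple of this constraint to another one leaves its face unchanged and moves its multiplier at a rate proportional to $\alpha$. These two facts conflict when $\alpha$ is large.

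Section 2 carries out this argument for a general union of faces of a polyhedron. Section 3 applies it to (1), shows that the main restrictions cannot be dropped, and compares the result with earlier work.

## 2. A General Bound on the Penalty Parameter.

Throughout, $\|\cdot\|$ is the maximum norm, and distances and Lipschitz constants refer to it. The vector of ones is $e$, and $e_i$ is a unit vector.

Let $D=[\,b\ \ A\,]\in\Re^{\ell\times(d+1)}$ with $\ell,d\ge1$, let $I\subseteq\{1,\dots,d\}$, and put

$$
S_1\equiv\{u\in\Re^d:\ b+Au\ge0,\ u_I\ge0\},\qquad \nu\equiv\ell+d .
$$

We write these constraints as $g_j(u)\ge0$. The first $\ell$ are called *rows*, and the others *sign constraints*.

Let $\mathcal F$ be any nonempty family of sets of constraint indices, each with at most $d$ elements. Define

$$
S_2\equiv\bigcup_{F\in\mathcal F}\{u:\ g_j(u)=0\text{ for all }j\in F\},\qquad
\beta(u)\equiv\min_{F\in\mathcal F}\sum_{j\in F}g_j(u).
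$$

The function $\beta$ is concave. On $S_1$ it is nonnegative and vanishes exactly on $S_1\cap S_2$. We compare

$$
\text{minimize }\psi(u)\quad\text{subject to }u\in S_1\cap S_2 \tag{2}
$$

with

$$
\text{minimize }\psi(u)+\alpha\beta(u)\quad\text{subject to }u\in S_1. \tag{3}
$$

Their solution sets are $S^{\rm opt}$ and $S^{\rm opt}(\alpha)$, and $\psi_{\min}$ is the optimal value of (2). A point $u$ is *$\delta$-feasible* if $g_j(u)\ge-\delta$ for all $j$ and, for some $F\in\mathcal F$, $g_j(u)\le\delta$ for all $j\in F$.

The data are random:

$$
D=\bar D+\sigma G,\qquad 0<\sigma\le1,
$$

where the entries of $\bar D$ lie in $[-1,1]$ and those of $G$ are independent standard normal variables. The matrix $\bar D$, the set $I$, the family $\mathcal F$ and the function $\psi:\Re^d\to\Re$ are deterministic. Given $\varepsilon\in(0,1)$, put

$$
\kappa\equiv1+\sqrt{2\ln(2\nu^2/\varepsilon)},\qquad
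R\equiv\frac{3\kappa\nu^{3/2}}{\sigma\varepsilon},\qquad
\Lambda\equiv\frac{5\kappa^3\nu^5}{(\sigma\varepsilon)^2}.
$$

**THEOREM 2.1.** *Let $L>0$, and consider either of the following cases.*

*(a) The function $\psi$ is concave with Lipschitz constant $L$. Put $\bar\alpha=LR\Lambda$. Call $D$ admissible if (2) is feasible, $S_1$ contains no lines, and $\psi$ is bounded below on $S_1$.*

*(b) $\psi=\psi_1+\psi_2$, where $\psi_1$ is concave with Lipschitz constant $L$, and $\psi_2$ is differentiable with*

$$
\|\nabla\psi_2(0)\|_1\le L,\qquad \|\nabla\psi_2(u)-\nabla\psi_2(u')\|_1\le L\|u-u'\|.
$$

*Put $\bar\alpha=2LR^2\Lambda$. Call $D$ admissible if (2) is feasible and $S_1$ is bounded.*

*Outside an event of probability at most $5\varepsilon$, every admissible $D$ satisfies*

$$
S^{\rm opt}(\alpha)=S^{\rm opt}\neq\emptyset\quad\text{for all }\alpha>\bar\alpha, \tag{4}
$$

*and, for all $\delta\in[0,1]$,*

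$$
\psi(u)\ge\psi_{\min}-8\kappa\nu^3R^2\bar\alpha\,\delta\quad\text{for every $\delta$-feasible }u. \tag{5}
$$

The proof uses four lemmas and two standard facts.

**(G)** Take a row or column of $D$ and a nonzero direction $a$ that depends only on the other entries. Condition on everything except the component of that row or column along $a$. The row or column then has the form $a^0+sa$, where $s$ is normal with standard deviation $\sigma/\|a\|_2$. In particular, a set of values of $s$ of diameter at most $\delta$ has probability at most $0.4\,\delta\|a\|_2/\sigma$.

**(M)** A nonincreasing real function $\chi$ is differentiable almost everywhere. If $\chi'\le-K<0$ almost everywhere on a measurable set $B$, then $\chi(B)$ has outer measure at least $K|B|$, where $|B|$ is Lebesgue measure.

The events below are Boolean combinations of projections of Borel sets. Hence they and their sections are Lebesgue measurable.

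The first lemma will replace compactness. Let $C\equiv\{h:Ah\ge0,\ h_I\ge0\}$. This is the recession cone of $S_1$ when $S_1\ne\emptyset$.

**LEMMA 2.2.** *The following statements hold on an event $\Omega$ of probability at least $1-2\varepsilon$.*

*(i) All entries of $D$ lie in $[-\kappa,\kappa]$, and at every point the gradients of the active constraints are linearly independent.*

*(ii) Every point of $S_1$ is within distance $R$ of $C$.*

*(iii) If $S_1\ne\emptyset$, $\delta\ge0$ and $g_j(u)\ge-\delta$ for all $j$, then $u$ is within distance $5\nu R^2\delta$ of $S_1$.*

*(iv) If (2) is feasible, it has a feasible point of norm at most $R$.*

*Proof.* The bound in (i) fails with probability at most $\varepsilon$, by the Gaussian tail bound. Almost surely, any $d$ or fewer constraints have independent gradients and no $d+1$ constraints have a common zero, because the relevant determinants are nonzero polynomials in $D$. This gives (i).

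Put $\eta=\kappa/R$ and define

$$
\rho_i^\pm\equiv\max\{\min_k(Ah)_k:\ \|h\|\le1,\ h_i=\pm1,\ h_I\ge0\},\qquad
\omega\equiv\sup_{u_I\ge0}\min_k(b+Au)_k ,
$$

omitting $\rho_i^-$ for $i\in I$. Adding $se$ to column $i$ of $A$ adds $\pm s$ to $\rho_i^\pm$. Adding $se$ to $b$ adds $s$ to $\omega$. By (G), outside an event of probability at most $1.8\,\eta\nu^{3/2}/\sigma$, no $\rho_i^\pm$ lies in $[-\eta,\eta]$ and $\omega\notin[0,\eta]$. Assume this and (i).

For (iii), first move $u$ by at most $\delta$ to a point $\hat u$ satisfying the sign constraints. This point violates the rows by at most $\delta'=(1+\kappa\nu)\delta$.

Suppose that some $\rho_i^\pm$ exceeds $\eta$, and let $h$ attain it. Then $S_1+Rh\subseteq C$ and $\hat u+(\delta'/\eta)h\in S_1$. This proves (ii) and (iii).

Otherwise all $\rho_i^\pm<-\eta$. Every $z\in S_1$ then satisfies $-\kappa\le\min_k(Az)_k\le-\eta\|z\|$, so $\|z\|\le R$ and (ii) holds. If $S_1\neq\emptyset$, then $\omega>\eta$, so all rows are at least $\eta$ at some $u^0\in S_1$. The point $u'=(\eta\hat u+\delta'u^0)/(\eta+\delta')$ lies in $S_1$, and

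$$
\|\hat u-u'\|=(\delta'/\eta)\|u'-u^0\|\le4\nu R^2\delta .
$$

This proves (iii).

For (iv), let $\mathcal K(D)$ be the cone of all $(u_0,u)\in\Re^{1+d}$ that satisfy the constraints of (2) with $b$ replaced by $u_0b$. For $0\le i\le d$, let $E_i$ be the event that some point of $\mathcal K(D)$ satisfies

$$
Ru_0>|u_1|+\dots+|u_i|.
$$

Thus $E_0$ is the feasibility of (2), and $E_d$ gives a feasible point of norm less than $R$.

Fix $i\ge1$ and a sign. Let $E'$ and $E''$ be defined as $E_{i-1}$ and $E_i$, with the added requirement $\pm u_i\ge0$. Let $D(s)$ result from adding $\pm sb$ to column $i$ of $A$. For $\pm u_i\ge0$,

$$
(u_0,u)\in\mathcal K(D(s))\iff(u_0+s|u_i|,u)\in\mathcal K(D(0)).
$$

It follows that $\{s:D(s)\in E'\}$ is closed under decreasing $s$, and that $D(s)\in E''$ exactly when $D(s+1/R)\in E'$. So $E'\setminus E''$ meets each such line in a set of diameter at most $1/R$.

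Apply (G) with $\|b\|_2\le\kappa\sqrt\nu$, and sum over $i$ and both signs. The probability that (i) holds and (iv) fails is at most $0.8\,\eta\nu^{3/2}/\sigma$. Since $2.6\,\eta\nu^{3/2}/\sigma\le\varepsilon$, the lemma follows. □

The next three lemmas share the following setting. The function $\psi$ has Lipschitz constant $\Gamma>0$ on $\Re^d$. There are a closed set $U$, a constant $H\ge0$ and a Borel map $\gamma$ such that, for each $u\in U$ and all sufficiently small $h$,

$$
\psi(u+h)\le\psi(u)+\gamma(u)^Th+\tfrac12H\|h\|^2. \tag{6}
$$

It follows that $\|\gamma(u)\|_1\le\Gamma$ on $U$. Fix $\alpha\ge2\Gamma$. Call $D$ *regular* if it satisfies Lemma 2.2(i), $S_1\subseteq U$, and (3) attains a minimum value $v(D)\in[-\Gamma,\Gamma]$.

A *minimizing pair* is a minimizer $(F,u)$, over $\mathcal F\times S_1$, of

$$
\Phi(F,u)\equiv\psi(u)+\alpha\sum_{j\in F}g_j(u).
$$

Every solution of (3) belongs to such a pair. If $D$ is regular, then (6) and the Farkas lemma give each minimizing pair multipliers $\pi_j$ with

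$$
\gamma(u)=\sum_j\pi_j\nabla g_j,\qquad
\pi_j=\begin{cases}-\alpha&\text{if }g_j(u)>0,\ j\in F,\\ 0&\text{if }g_j(u)>0,\ j\notin F.\end{cases} \tag{7}
$$

Moreover, $\pi_j\ge0$ for $j\notin F$. Since the active gradients are independent, (7) determines $\pi$ uniquely.

If $\beta(u)>0$, then

$$
|\pi_k|\ge\alpha'\equiv\frac{\alpha}{2\nu\kappa}\quad\text{for some row }k. \tag{8}
$$

Indeed, some $j\in F$ has $\pi_j=-\alpha$. If $j$ is a row, we are done. If $j$ is the sign constraint on $u_i$, then component $i$ of (7) gives $\sum_{k\le\ell}\pi_kA_{ki}=\alpha+\gamma_i(u)\ge\alpha/2$, and (8) follows.

We first bound the multipliers of unpenalized constraints. The bound does not involve $\alpha$.

**LEMMA 2.3.** *Fix a constraint $j$ and $K>0$. The probability that $D$ is regular and has a minimizing pair with $j\notin F$ and $\pi_j\ge K$ is at most $6\Gamma\kappa\sqrt\nu/(\sigma K)$.*

*Proof.* If $j$ is a row, put $a=e_j$ and $z=0$. If $j$ is the sign constraint on $u_i$, put $a=-Ae_i$ and $z=e_i$. Condition as in (G), so that $b=b^0+sa$. We may assume $0<\|a\|_2\le\kappa\sqrt\nu$.

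Replacing $(s,u)$ by $(s+t,u+tz)$, with $t\ge0$, raises $g_j$ by $t$ and leaves all other constraint values unchanged. It raises $\psi$ by at most $\Gamma t$. Hence the extended real function

$$
\chi(s)\equiv\inf\{\Phi_s(F,u):\ F\in\mathcal F,\ j\notin F,\ u\in S_1(s)\}-\Gamma s
$$

is nonincreasing.

Let $B$ be the set of $s$ at which the event of the lemma occurs. Take $s\in B$ and a corresponding pair $(F,u)$. Then $\chi(s)=v(D(s))-\Gamma s$, and $j$ is active at $u$. Choose $h$ with $\nabla g_j^Th=-1$ and orthogonal to the other active gradients. For small $t>0$, the point $u+th+tz$ lies in $S_1(s+t)$. By (6) and (7),

$$
\chi(s+t)\le\chi(s)-\pi_jt+O(t^2).
$$

On the part of $B$ in any unit interval, the values of $\chi$ lie in an interval of length $3\Gamma$. Truncate $\chi$ outside a slightly larger interval and apply (M). That part of $B$ has measure at most $3\Gamma/K$.

Now divide the line into unit intervals, starting at the mean of $s$. The maxima of the density of $s$ on these intervals sum to at most $1+0.8\|a\|_2/\sigma\le2\kappa\sqrt\nu/\sigma$. Multiplying the two bounds proves the lemma. □

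**LEMMA 2.4.** *If $\alpha\ge\Gamma\Lambda$, the probability that $D$ is regular and some extreme point $u$ of $S_1$ solves (3) with $\beta(u)>0$ is at most $2\varepsilon$.*

*Proof.* Put $K=6\Gamma\kappa\nu^{3/2}/(\sigma\varepsilon)$, and note that $K<\alpha'$. Let $\mathcal G$ be the set of regular $D$ for which every minimizing pair has $0\le\pi_j<K$ for all $j\notin F$. By Lemma 2.3, the regular matrices outside $\mathcal G$ have probability at most $\varepsilon$.

Let $D\in\mathcal G$, and let $(F,u)$ be a minimizing pair with $u$ extreme and $\beta(u)>0$. There are $d$ active constraints at $u$. At most $d-1$ of them belong to $F$, because $|F|\le d$ and some member of $F$ is inactive. Hence some $j\notin F$ is active. The row $k$ in (8) differs from $j$, since $K<\alpha'$. Thus $D$ belongs to one of at most $\nu^2$ sets

$$
E_{jk}\equiv\{D\in\mathcal G:\ \text{some minimizing pair has } j\notin F,\ g_j(u)=0,\ |\pi_k|\ge\alpha'\},
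$$

where $k\ne j$ is a row.

Fix $j$ and $k$, and consider a line $D(s)$ obtained by replacing $g_k$ with $g_k+sg_j$. Suppose that $D(s_1)$ and $D(s_2)$ lie in $E_{jk}$, with corresponding pairs $(F_1,u^1)$ and $(F_2,u^2)$.

On the hyperplane $g_j=0$, no constraint value depends on $s$. Each pair is therefore feasible for both matrices, with an unchanged value of $\Phi$. Consequently $v(D(s_1))=v(D(s_2))$, and $(F_1,u^1)$ is also a minimizing pair for $D(s_2)$.

Let $\pi$ be the multipliers of this pair at $s_1$. By uniqueness in (7), its multipliers at $s_2$ are the same, except that $\pi_j$ becomes

$$
\pi_j-(s_2-s_1)\pi_k .
$$

Both values lie in $[0,K)$, because both matrices lie in $\mathcal G$. Hence $|s_2-s_1|\le K/\alpha'$.

The coefficient vector of $g_j$ has Euclidean norm at most $\kappa\sqrt\nu$ on any line that meets $E_{jk}$. By (G),

$$
\sum_{j,k}\Pr(E_{jk})\le\nu^2\,\frac{0.4K\kappa\sqrt\nu}{\sigma\alpha'}
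=\frac{4.8\,\Gamma\kappa^3\nu^5}{\sigma^2\varepsilon\,\alpha}\le\varepsilon .\qquad\square
$$

For an objective that is not concave, we must also exclude minimizers that are not extreme points. We add a random linear term for this purpose. The estimate does not depend on the size of the term, so the term can later be removed.

**LEMMA 2.5.** *Let $U=[-R,R]^d$, $H>0$ and $\tau>0$. Let $c$ be uniform on $[-\tau,\tau]^d$ and independent of $D$. Suppose that every $\psi_c(u)\equiv\psi(u)+c^Tu$ has Lipschitz constant $\Gamma$, and that*

$$
\alpha\ge\max\{2\Gamma,\ \kappa\nu^3HR^2/(\sigma\varepsilon)\}.
$$

*For the objective $\psi_c$, the probability that $D$ is regular and (3) has a nonextreme solution $u$ with $\beta(u)>0$ is at most $\varepsilon$.*

*Proof.* We use (6) and (7) with $\gamma+c$ in place of $\gamma$. At a nonextreme point there is a vector $h$, orthogonal to all active gradients, with $\|h\|=h_i=1$ for some $i$. Say that a minimizing pair has *type* $(i,k)$ if $D$ is regular, such an $h$ exists, and row $k$ has $|\pi_k|\ge\alpha'$. By (8), it suffices to bound the probability of each of the $d\ell\le\nu^2/4$ types.

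Fix a type and all components of $c$ other than $c_i$. For $|\xi|\le R$, let $E_\xi$ be the set of $D$ that have, for some $c_i\in[-\tau,\tau]$, a minimizing pair of this type with $u_i=\xi$. We first show that

$$
\Pr(E_\xi)\le\frac{1.2\,\tau R}{\sigma\alpha'}. \tag{9}
$$

Consider a line $D(s)$ obtained by replacing $g_k(u)$ with $g_k(u)+s(u_i-\xi)$. Suppose that $D(s)$ and $D(s')$ lie in $E_\xi$, with corresponding values $c_i$ and $c_i'$. On the hyperplane $u_i=\xi$ the two problems have the same constraint values, and their objectives differ by a constant. Both attain their minima on this hyperplane. Hence the pair $(F,u)$ of the first problem is also minimizing for the second.

Let $\pi$ and $\pi'$ be its multipliers in the two problems. Subtracting the equations (7), with gradients taken at $D(s)$, gives

$$
\big[(c_i'-c_i)-(s'-s)\pi_k'\big]e_i=\sum_{j\text{ active}}(\pi_j'-\pi_j)\nabla g_j .
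$$

Multiplication by $h$ shows that the bracket vanishes. Independence then gives $\pi'=\pi$, and so $|s'-s|\le2\tau/\alpha'$. The direction of the line has Euclidean norm $\sqrt{1+\xi^2}\le\sqrt2R$. Thus (G) yields (9).

Next fix $D$ with $\emptyset\ne S_1\subseteq U$. The optimal value $v(c_i)$ of (3) is a finite concave function of $c_i$. Let $B$ be the set of $c_i\in[-\tau,\tau]$ that admit a pair of type $(i,k)$.

For such a pair and small $|t|$, the point $u-(t/H)h$ lies in $S_1$. Using it at $c_i+t$, we obtain from (6) and (7)

$$
v(c_i+t)\le v(c_i)+tu_i-\frac{t^2}{2H}.
$$

Therefore $v'(c_i)=u_i$ and $v''(c_i)\le-1/H$ for almost every $c_i\in B$. Applying (M) to the right derivative of $v$ gives

$$
|B|\le H\,\big|\{\xi\in[-R,R]:D\in E_\xi\}\big| .
$$

Take expectations over $D$, use (9), and divide by $2\tau$. The type has probability at most $1.2HR^2/(\sigma\alpha')$. The sum over all types is at most $0.6\,\kappa\nu^3HR^2/(\sigma\alpha)\le\varepsilon$. □

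*Proof of Theorem 2.1.* We may assume $\psi(0)=0$. We show that, apart from a set of probability at most $3\varepsilon$, every admissible $D\in\Omega$ satisfies

$$
S^{\rm opt}\ne\emptyset\qquad\text{and}\qquad\min_{S_1}(\psi+\bar\alpha\beta)=\psi_{\min}. \tag{10}
$$

*Case (a).* Take $U=\Re^d$, $H=0$, $\Gamma=LR$ and $\alpha=\bar\alpha=\Gamma\Lambda$. Let $\gamma(u)$ be the supergradient of least Euclidean norm.

Let $D\in\Omega$ be admissible. Since $\psi$ is Lipschitz and bounded below on $S_1$, it is bounded below on each ray of $C$. Concavity then gives $\psi\ge0$ on $C$. By Lemma 2.2(ii), $\psi\ge-\Gamma$ on $S_1$. By Lemma 2.2(iv), $\psi_{\min}\le\Gamma$.

A concave function that is bounded below on a nonempty polyhedron without lines attains its minimum at an extreme point [13, Corollary 32.3.4]. Thus $D$ is regular and (3) has an extreme solution. By Lemma 2.4, apart from probability $2\varepsilon$, this solution has $\beta=0$. This proves (10).

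*Case (b).* For admissible $D\in\Omega$ we have $C=\{0\}$, so $S_1\subseteq U\equiv[-R,R]^d$ and both minima are attained.

Replace $\psi$ by its composition with the coordinatewise projection onto $[-R-1,R+1]^d$. This changes nothing near $U$. If $d\tau\le L$, each $\psi_c$ has Lipschitz constant $L(R+4)\le2LR$ and satisfies (6) on $U$ with $H=L$. Take $\Gamma=2LR^2$ and $\alpha=\bar\alpha=\Gamma\Lambda$. Then $|\psi_c|\le\Gamma$ on $U$, so every admissible $D\in\Omega$ is regular for every $\psi_c$. The conditions on $\alpha$ in Lemmas 2.4 and 2.5 both hold.

Put $\Delta(D)=\psi_{\min}-\min_{S_1}(\psi+\bar\alpha\beta)\ge0$. If $\Delta(D)>2d\tau R$, then for every $c$ all solutions of (3) with objective $\psi_c$ have $\beta>0$. Apply Lemma 2.4 for each fixed $c$, together with Lemma 2.5. This gives

$$
\Pr\{D\in\Omega,\ D\text{ admissible},\ \Delta(D)>2d\tau R\}\le3\varepsilon .
$$

Letting $\tau\downarrow0$ proves (10).

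It remains to derive (4) and (5), for the original $\psi$, from (10) on $\Omega$. For $u\in S_1$,

$$
\psi(u)+\alpha\beta(u)\ge\psi_{\min}+(\alpha-\bar\alpha)\beta(u),
$$

which gives (4).

If $u$ is $\delta$-feasible, Lemma 2.2(iii) provides $u'\in S_1$ with $\|u-u'\|\le5\nu R^2\delta$. Then

$$
\beta(u')\le\nu\big(\delta+\kappa\nu\|u-u'\|\big)\le6\kappa\nu^3R^2\delta .
$$

On the segment from $u$ to $u'$, the function $\psi$ has Lipschitz constant $L$ in case (a) and $L(2+R+5\nu R^2)$ in case (b). In each case this constant is at most $\bar\alpha$. Hence

$$
\psi(u)\ge\psi_{\min}-\bar\alpha\beta(u')-\bar\alpha\|u-u'\|,
$$

and (5) follows. □

The number of sets in $\mathcal F$ does not enter the bound. For example, let all variables be nonnegative and let $\mathcal F$ consist of all sets of $d-k$ sign constraints. Then (2) allows at most $k$ nonzero variables, and $\beta$ is the sum of the $d-k$ smallest components. Theorem 2.1 thus also covers this penalty for sparse optimization [8].

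## 3. Penalty Parameters for the MPAEC.

Return to (1), with $m\ge1$ and $\nu=n+2m+m'$. Suppose that each entry of $(q,N,M,p,P,Q)$ is a fixed number in $[-1,1]$ plus an independent normal variable with mean zero and standard deviation $\sigma\in(0,1]$. Let $f_{\min}$ be the optimal value of the perturbed program.

Besides $\theta_\alpha$, we consider the lifted penalty of [12],

$$
\phi_\alpha\equiv f(x,y)+\alpha\sum_{i=1}^m(r_iy_i+s_iw_i),\qquad (r,s)\in T\equiv\{(r,s)\ge0:\ r+s=e\}.
$$

**PROPOSITION 3.1.** *Fix $f$ and $\varepsilon\in(0,1)$. There is an absolute constant $C_0$ such that each of the following statements holds with probability at least $1-\varepsilon$.*

*(a) Let $f$ be concave with Lipschitz constant $L>0$. If (1) is feasible, $V$ contains no lines and $f$ is bounded below on $V$, then the minimizers of $\theta_\alpha$ on $V$ are exactly the solutions of (1) for all*

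$$
\alpha\ge C_0L\,\frac{\nu^{13/2}\ln^2(\nu/\varepsilon)}{(\sigma\varepsilon)^3}.
$$

*(b) Let $f$ be as in Theorem 2.1(b); every quadratic function qualifies for some $L$. If (1) is feasible and $V$ is bounded, the same conclusion holds for all*

$$
\alpha\ge C_0L\,\frac{\nu^{8}\ln^{5/2}(\nu/\varepsilon)}{(\sigma\varepsilon)^4}.
$$

*In both cases, the solutions of (1) are also exactly the projections of the minimizers of $\phi_\alpha$ on $V\times T$.*

*Proof.* Put $u=(x,y)$, and identify $V$ with $S_1$ by eliminating $w$. Let $\mathcal F$ consist of the $2^m$ sets that select one constraint from each pair $y_i\ge0$, $w_i\ge0$. These sets have $m\le d$ elements, and $\beta=\sum_i\min(y_i,w_i)$. Apply Theorem 2.1 with $\varepsilon/5$ in place of $\varepsilon$. The last assertion holds because the minimum of $\phi_\alpha$ over $T$ is $\theta_\alpha$. □

In the same setting, (5) shows that a feasibility tolerance $\delta\le1$ lowers the optimal value of (1) by at most a polynomial multiple of $\delta$. The next result concerns solvability itself. It applies in particular to the linear complementarity problem with an arbitrary perturbed matrix.

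**PROPOSITION 3.2.** *With probability at least $1-3\varepsilon$, the following holds. If $V$ contains no lines and has a point with $\sum_i\min(y_i,w_i)\le1/\Lambda$, then (1) is feasible.*

*Proof.* Take $\psi=0$, $U=\Re^d$, $\Gamma=1$ and $\alpha=\Lambda$. Under the stated conditions, (3) has an extreme solution with value in $[0,1]$. So $D$ is regular unless Lemma 2.2(i) fails, which has probability at most $\varepsilon$. Now apply Lemma 2.4. □

Proposition 3.1 perturbs the zero entries of the data, and it fixes the objective before the perturbation. Neither restriction can be dropped. Let $\alpha^*(f)$ be the infimum of the $\alpha\ge0$ for which $\min_V\theta_\alpha=f_{\min}$.

**PROPOSITION 3.3.**

*(a) For each $m=2k+1\ge3$ there is a program (1), with data in $[-1,1]$ and $f=y_m$, that remains feasible and has $\alpha^*(f)\ge1.9^k$ after any change of at most $0.01$ in each entry of $q$ and each nonzero entry of $M$.*

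*(b) There is a constant $c_0>0$ with the following property. For each large $m$ there is a fully perturbed program with $n=0$, $m'=1$ and $\sigma=m^{-5}$ such that, with probability at least $c_0/m$, it is feasible, $V$ is bounded, and some linear $f$ with coefficients $\pm1$ has $\alpha^*(f)\ge2^m$.*

*Proof.* (a) Take $n=m'=0$ and $y=(\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_k,y_m)$. With $\xi_0=\zeta_0=0$, let the corresponding components of $w$ be

$$
\tfrac12\xi_i-\xi_{i-1}-1,\qquad \tfrac14\zeta_i-\zeta_{i-1}-1,\qquad y_m+\xi_k-\zeta_k-1 .
$$

After any allowed change, forward substitution gives a unique feasible point. It has $w=0$, $y>0$ and $\zeta_i\ge1.8\,\xi_i$.

Raise $\xi_1$ by a small $t>0$, and keep all components of $w$ except the first at zero. The new point lies in $V$ and has $\beta\le0.51\,t$. Meanwhile $y_m$ falls by at least $0.98\cdot1.94^{k-1}t$. Hence $\alpha^*(f)\ge1.9^k$.

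(b) Let the unperturbed data be $q=e$ and $M=-I$, and let the single row of $W$ be $y_1\ge0$ before perturbation. Condition on $(q,M)$, and assume that their noise entries are at most $\sigma m$ in absolute value. This fails with probability $o(1/m)$.

Summing the inequalities $w_i\ge0$ shows that $V$ is bounded. The complementarity system has exactly $2^m$ solutions $y^J$, one for each $J\subseteq\{1,\dots,m\}$. The solution $y^J$ vanishes outside $J$ and is within $O(m^{-3})$ of the indicator vector of $J$.

For $1\notin J$, the row of $W$ has the value $\sigma\,z^T(1,y^J)$ at $y^J$, where $z$ is a standard normal vector. Put $\delta=2^{1-m}$, and let $Z$ count the sets $J\not\ni1$ for which this value lies in $[-\sigma\delta,0)$.

The vectors $(1,y^J)$ have Euclidean norms between $1$ and $2\sqrt m$. Hence $c_1/\sqrt m\le \mathbb EZ\le0.4$ for an absolute constant $c_1>0$. Any two of these vectors span a parallelogram of area at least $1/2$, so their products with $z$ have joint density at most $1/\pi$. Thus $\mathbb EZ^2\le0.4+1/\pi\le1$, and

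$$
\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c_1^2/m .
$$

Discard the event $\|z\|>m$, which has probability $o(1/m)$.

Take a set $J$ counted by $Z$. The point $y^J$ is infeasible, while the row of $W$ is at least $1/2$ at the feasible point $y^{J\cup\{1\}}$. On the segment between them, the row vanishes at a point $\hat y\in V$ that lies at most a fraction $2\sigma\delta$ of the way from $y^J$. Only the first complementarity condition fails at $\hat y$, so $\beta(\hat y)\le4\sigma\delta$.

For $f=\sum_{i\notin J}y_i-\sum_{i\in J}y_i$ and large $m$, we have $f(\hat y)\le f_{\min}-1/2$. Therefore $\alpha^*(f)\ge1/(8\sigma\delta)\ge2^m$. □

We close by relating these results to earlier work. The argument of [12] controls the parameter through the least positive value of $\beta$ at an extreme point. The approach of [11] rests on error bounds, and Hu, Liu, Zeng and Zhang [10] give a threshold in terms of the Hoffman constants of the pieces. In the example of Proposition 3.3(b), the point $\hat y$ is extreme, has exponentially small $\beta$, and is far from the feasible set. Estimates that use only such objective-independent quantities therefore cannot yield Proposition 3.1. The worst-case bounds of Gu, Ahmed and Dey [9] for mixed-integer quadratic programs, and of Buchheim [3] for big-M constants, are polynomial in encoding length, which permits exponential magnitude.

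Polynomial smoothed bounds on conditioning are known for linear programs [6, 15] and zero-sum games [1], and average-case thresholds for exact regularization of linear programs are studied in [7]. Those problems are convex. Parts (ii) and (iii) of Lemma 2.2 are estimates of the kind found in [6], and the numbers $\rho_i^\pm$ are modeled on the condition measure of Cheung and Cucker [4].

The closest nonconvex antecedents are the winner, loser and feasibility gaps of Beier and Vöcking [2] and of Röglin and Vöcking [14]. They concern integer points under perturbed objectives and inequalities. The idea of fixing a face of the problem and varying a coefficient that the face does not see comes from such isolation arguments. Lemma 2.3 is a quantitative form of Clarke's observation [5] that monotonicity makes almost every inequality-constrained problem calm. Neither device applies directly to the constraints that complementarity turns into equations, since the optimal value is not monotone in their right-hand sides. Lemmas 2.4 and 2.5 supply the missing step.

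The results concern global minimizers of the perturbed program. They do not bound the cost of finding one, and they do not cover perturbations that preserve the block structure of the optimality system of a bilevel linear program. The exponents have not been optimized.
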